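\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LP}{v^{\mathrm{LP}}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\begin{document}
\begin{frontmatter}
\title{Online Matching with Two Experts:\\ Policy Orchestration Is Provably Intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matching platforms often rely on simple greedy rules. Policy orchestration aims to improve on them by learning which rule to follow in each state, with regret bounds that do not depend on the number of states. We ask whether this can be done efficiently, and show that in the worst case it cannot. We work in the stochastic matching model without departures, where a linear program gives a nearly optimal unrestricted policy when buffers are large. With only two experts, match the longest and greedy payoff, it is $\EXP$-complete to decide whether the best orchestration earns almost the whole optimum or an exponentially small fraction of it. Hence no polynomial-time algorithm approximates its value within any polynomial factor, and this requires no complexity assumption. The same holds for any larger set of greedy experts. When all parameters are polynomially bounded, the problem with any polynomial gap is $\PSPACE$-complete, and good neural actors of polynomial size do not always exist unless $\PSPACE=\mathsf{MA}$. In contrast, mixtures with constant weights mix and can be optimized in polynomial time in that regime, on every compatibility graph. The proof forces the controller to carry out an interactive proof in its queues, with the arrivals supplying the random challenges.
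\end{abstract}
\end{frontmatter}

\section{Introduction}

In a stochastic matching model, items of finitely many classes arrive at random, wait in queues, and leave in compatible pairs \citep{MM16}. The standard rules are \emph{greedy}: they match an arriving item whenever a compatible one is waiting. Such rules are easy to explain, which matters in applications such as organ allocation.

Without departures or any restriction on the policy, the best reward rate is essentially the value of a linear program \citep{NS19}. Greedy policies can fall short of this value, and the matching rates they can attain have been studied by \citet{CMVB21}. Dynamic programming finds the best greedy policy, but the number of states is exponential in the number of classes.

\citet{MJS25}, building on \citet{JMS25}, propose to \emph{orchestrate} a few expert rules by learning a state-dependent distribution over them. Given advantage estimates with small bias, their regret against the best orchestration does not depend on the number of states. For large models they obtain the estimates and the weights from neural networks. In one experiment, an orchestration of match the longest and greedy payoff outperforms both rules.

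This leaves a basic question. Does the restriction to a few simple experts make the problem tractable, at least approximately? We show that it has the opposite effect.

\subsection*{Contributions}

\paragraph{Unconditional inapproximability with two experts}
Theorem~\ref{th:main} shows that it is $\EXP$-complete to tell two situations apart. In the first, an orchestration of match the longest and greedy payoff nearly attains the linear programming bound. In the second, no greedy policy earns more than an exponentially small fraction of that bound. Since $\mathsf{P}\neq\EXP$, no polynomial-time algorithm does this.

\paragraph{Limits on learning and on neural actors}
With polynomially bounded parameters, the model can be simulated efficiently, and the problem is $\PSPACE$-complete for every polynomial gap. Under standard assumptions this excludes efficient learning algorithms, and also the existence of small actors, however they are trained (Corollary~\ref{cor}).

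\paragraph{A tractable case}
The difficulty comes from letting the weights depend on the state. Mixtures with constant weights have polynomial mixing time on every graph and can be optimized by simulation (Theorem~\ref{th:mix}).

\paragraph{Organization of the paper}
Section~\ref{sec:setting} defines the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} turns a computation into a set of clauses, and Section~\ref{sec:model} turns the clauses into a matching model. All proofs are in the appendices.

\section{Orchestration of greedy experts: setting and objectives}\label{sec:setting}

A \emph{matching model} consists of a simple compatibility graph on the classes $[I]$, integer payoffs $g_{ij}\ge0$ on its edges, rational rates $\lambda_i>0$, and a queue capacity $L$. Items arrive according to independent Poisson processes, of total rate $\Lambda=\sum_i\lambda_i$. The queues are initially empty. This is the model of \citet{MJS25} with no departures or relocations, as in their diamond example.

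A policy, possibly randomized and history-dependent, is \emph{greedy} if it treats each arrival as follows. If some compatible queue is nonempty, it matches the item with one such queue and collects the payoff. Otherwise it stores the item, or discards it if its queue is full. Under a greedy policy, \emph{two compatible classes never wait at the same time}, and we only consider states with this property.

We keep the numbering of the greedy experts in \citet{MJS25}:
\begin{itemize}
\item $\pi_1$ (\emph{match the longest}) picks the longest compatible queue, with ties going to the larger payoff;
\item $\pi_2$ (\emph{greedy payoff}) picks the available match of largest payoff, with ties going to the longer queue;
\item $\pi_4$ picks a nonempty compatible queue uniformly.
\end{itemize}
Remaining ties are broken by index. An \emph{orchestration} $q\Pi$ of a finite set $\Pi$ of experts follows expert $k$ with probability $q(k\mid s)$, where $s$ consists of the queue lengths and the arriving class. The weights are \emph{constant} if they do not depend on $s$.

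Let $R(T)$ be the payoff collected by time $T$. For a discount rate $\alpha>0$, put
\begin{equation}\label{eq:value}
v_\alpha(\pi)=\alpha\,\E\int_0^\infty e^{-\alpha t}\,dR(t)=\alpha^2\int_0^\infty e^{-\alpha T}\,\E R(T)\,dT .
\end{equation}
For a stationary policy this is $\alpha\gamma$ times the usual discrete-time value, with one step per arrival and $\gamma=\Lambda/(\Lambda+\alpha)$. We set $v_0=\limsup_{\alpha\to0}v_\alpha$, which for a stationary policy is the long-run reward rate. The objective of orchestration is $v^\star_\alpha(\Pi)=\max_q v_\alpha(q\Pi)$.

Every policy has value at most
\[
\LP=\max\Bigl\{\sum_{\{i,j\}}g_{ij}f_{ij}\ :\ f\ge0,\ \ \sum_j f_{ij}\le\lambda_i\ \text{ for all } i\Bigr\}.
\]
A simple non-greedy policy comes close. Take an optimal $f$, assign an item of class $i$ to edge $\{i,j\}$ with probability $f_{ij}/\lambda_i$, and discard unassigned items. Reserve $\lfloor L/I\rfloor$ places at both ends of each edge. Each edge then performs a symmetric walk on $2\lfloor L/I\rfloor+1$ states, so the long-run reward rate is at least $(1-I/L)\LP$.

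\begin{tcolorbox}[title={The orchestration problem with gap $\delta$}]
\textbf{Input:} a matching model with $\LP>0$, and a rational $\alpha>0$.

\textbf{Objective:} decide which of the following holds, given that one does.
\begin{itemize}
\item \textsc{Yes}: $v^\star_\alpha(\{\pi_1,\pi_2\})\ge(1-\delta)\LP$.
\item \textsc{No}: $v_\alpha(\pi)\le\delta\LP$ for every greedy policy $\pi$.
\end{itemize}
\end{tcolorbox}

\section{Intractability Results and a Tractable Case}\label{sec:results}

\subsection{State-Dependent Weights}

We say that the input is \emph{unary} if all its integers, including numerators and denominators, are written in unary. Polynomial time then allows polynomial dependence on $I$, $L$, the payoffs, the ratios of rates, and $1/(1-\gamma)$.

\begin{theorem}[Two experts]\label{th:main}
\leavevmode
\begin{enumerate}
\item[(i)] For some $c>0$, the orchestration problem with binary input and gap $\delta=\min\{1/4,2^{-I^c}\}$ is $\EXP$-complete.
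\item[(ii)] For every $c>0$, the orchestration problem with unary input and gap $\delta=\min\{1/4,I^{-c}\}$ is $\PSPACE$-complete.
\end{enumerate}
Both hardness statements also hold for $\alpha=0$. All hard instances satisfy $L\ge I/\delta$, and on them every mixture of $\pi_1,\pi_2,\pi_4$ with constant weights has value at most $\delta\LP$.
\end{theorem}

On these instances the unrestricted long-run problem is thus solved within a factor $1-\delta$ by linear programming, and each expert alone is poor. The hard question is whether switching between two experts recovers almost everything or almost nothing.

An \emph{actor} is a Boolean circuit that maps a state and random bits to an expert. A neural network of polynomial size and precision gives an actor of polynomial size.

\begin{corollary}\label{cor}
Let $\Pi$ be any finite set of greedy experts, computable in polynomial time, that contains $\pi_1$ and $\pi_2$.
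\begin{enumerate}
\item[(a)] For some $c>0$, no deterministic polynomial-time algorithm approximates $v_\alpha^\star(\Pi)$ within a factor $2^{I^c}$ on binary inputs.
\item[(b)] Let $c>0$. Unless $\PSPACE=\mathsf{BPP}$, no randomized polynomial-time algorithm returns on every unary input, with probability at least $2/3$, an actor of value at least $I^{-c}v^\star_\alpha(\Pi)$.
\item[(c)] Let $c>0$. Unless $\PSPACE=\mathsf{MA}$, no polynomial in the unary input size bounds the size of the smallest actor of value at least $I^{-c}v^\star_\alpha(\Pi)$.
\end{enumerate}
\end{corollary}

\begin{remark}
There is no conflict with Theorem~1 of \citet{MJS25}, which counts policy updates and assumes a critic with small bias in every state. On unary inputs, polynomially many updates with inverse-polynomial bias give a good actor. Part~(b) shows that such a sequence of critics cannot be computed in polynomial total time, unless $\PSPACE=\mathsf{BPP}$.
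\end{remark}

\subsection{Constant Weights}

\begin{theorem}[Polynomial mixing]\label{th:mix}
In any matching model, consider a mixture of $\pi_1,\pi_2,\pi_4$ with constant weights. Two copies of the queue process, started from any two states, can be coupled to meet in expected time at most $(IL)^2/\lambda_{\min}$.

Consequently, for any $\alpha\ge0$ and $\xi\in(0,1)$, simulation finds with probability at least $2/3$ constant weights whose value is within $\xi\Lambda g_{\max}$ of the best. The number of simulated arrivals is polynomial in $I$, $L$, $\Lambda/\lambda_{\min}$ and $1/\xi$.
\end{theorem}

These three statements are proved in \ref{app:main}.

\paragraph{Related Work and Comparison}
\citet{PT99} proved $\EXP$-completeness for the optimal control of closed queueing networks with routing and sequencing decisions. For finite-horizon matching with time-varying arrivals, \citet{PPSW21} proved that approximating the best online policy within some constant is $\PSPACE$-hard. \citet{TY26} study hardness under i.i.d.\ and random-order arrivals. For stationary models with departures, the closest result is that of \citet{YV26}, who show that approximating the optimal throughput is $\mathsf{NP}$-hard.

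These matching results concern unrestricted policies, for which constant-factor approximations exist \citep{PPSW21,AS22,AAPS24}. Theorem~\ref{th:main} concerns a model whose unrestricted problem is easy. It excludes every polynomial approximation ratio, and part~(i) does so unconditionally.

We borrow several tools. Testing a clause by a rare arrival comes from \citet{PPSW21}. The polynomials of Lemma~\ref{lem:poly} follow \citet{Sha92}, \citet{She92} and \citet{TV07}. Checking a long computation in small space with public coins is due to \citet{GKR15}, and property (P1) below is round-by-round soundness \citep{CCH19}. Simulation by single flips of a satisfying assignment is in the style of \citet{HD05} and \citet{GKMP09}. Theorem~\ref{th:mix} combines the known non-expansiveness of matching rules \citep{MP17,MBM24} with the martingale coupling of \citet{LRS01}.

The new work lies in making greedy queues carry such a proof. The controller writes the entire memory, can reverse its steps, and can wait for arrivals that it likes. The next section builds a proof system that remains sound against such a prover.

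\section{Reduction scheme: from Computations to Clauses}\label{sec:scheme}

Fix a language $A\in\EXP$ and an input $x$ of length $n$. We take $n$ large, and implied constants depend only on $A$. The lemmas of this section are proved in \ref{app:comb}.

\subsection{Claims and Challenges}

\begin{lemma}\label{lem:poly}
There are a constant $k$, integers $\ell,D\le n^{O(1)}$ and $1\le N\le2^{n^{O(1)}}$, and polynomials $f_0=0,f_1,\dots,f_N\in\F_2[z_1,\dots,z_\ell]$ of degree at most $D$, such that $f_N(0)=1$ if and only if $x\in A$, and
\begin{equation}\label{eq:rec}
f_j(z)=G_j\bigl(z,\ f_{j-1}(a_{j,1}(z)),\dots,f_{j-1}(a_{j,k}(z))\bigr),\qquad 1\le j\le N .
\end{equation}
The polynomial maps $G_j$ and $a_{j,i}$ can be evaluated over $\F_{2^m}$, given $x$ and $j$, in time polynomial in $n$ and $m$. If $A$ is the language of true quantified Boolean formulas, one can take $N\le n^{O(1)}$.
\end{lemma}

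Let $m$ be the least integer of the form $2\cdot3^i$ with $m\ge n(n+\log_2N)$. We represent $\F=\F_{2^m}$ by the irreducible polynomial $X^m+X^{m/2}+1$, and call its elements \emph{words} of $m$ bits. Two words are \emph{far} if they differ in at least $m/4$ bits. Fix distinct $\theta_1,\dots,\theta_k\in\F$.

A \emph{claim} is a triple $\sigma=(j,z,y)\in\{0,\dots,N\}\times\F^\ell\times\F$. It is \emph{true} if $f_j(z)=y$. Thus $\sigma^\star=(N,0,1)$ is true exactly when $x\in A$. A \emph{message} is a univariate polynomial $p$ over $\F$ of degree at most $kD$.

For $j\ge1$, let $\Gamma$ be the curve of degree less than $k$ with $\Gamma(\theta_i)=a_{j,i}(z)$. The message $p$ is \emph{valid} for $\sigma$ if $y=G_j(z,p(\theta_1),\dots,p(\theta_k))$, and a word $r$ then gives the claim
\[
\nxt(\sigma,p,r)=(j-1,\Gamma(r),p(r)).
\]
For $j=0$, the message is valid if $y=0$ and $p=0$, and then $\nxt(\sigma,p,r)=\sigma^\star$. Two properties follow.
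\begin{itemize}
\item[(P1)] If $\sigma$ is false and $p$ is valid, then $\nxt(\sigma,p,r)$ is true for at most $kD$ words $r$. Indeed, $j\ge1$, and $p\ne f_{j-1}\circ\Gamma$ by \eqref{eq:rec}.
\item[(P2)] If $x\in A$, every true claim has a valid \emph{honest} message, for which the next claim is true for all $r$. It is $f_{j-1}\circ\Gamma$ if $j\ge1$, and $0$ if $j=0$.
\end{itemize}

\subsection{An Undirected Proof Graph}

The \emph{proof graph} has two types of vertices. A \emph{center} is a triple $(\sigma,p,r)$, where $p$ is valid for $\sigma$ and $r$ is a word. A \emph{leaf} is a tuple $(\sigma,p,r,r')$, where $(\sigma,p,r)$ is a center and $r'$ is far from $r$. Edges are undirected and labelled by words.
\begin{itemize}
\item A \emph{challenge edge} joins $(\sigma,p,r)$ to $(\sigma,p,r,r')$. Its label is $r'$.
\item A \emph{forgetting edge} joins the leaf $(\sigma,p,r,r')$ to the center $(\sigma',p',r'')$ whenever $\sigma'=\nxt(\sigma,p,r')$ and $r''$ is far from $r'$. Its label is $r''$.
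\end{itemize}
The \emph{forbidden words} of this forgetting edge are $r'$ and, if $\sigma'$ is false, the words $u$ far from $r''$ for which $\nxt(\sigma',p',u)$ is true. There are at most $kD+1$ of them, and all are far from the label.

We encode vertices as bit strings of one polynomial length, with a type bit and a fixed field for the claim. Other strings of that length count as isolated vertices. A string is \emph{initial} if its type is center and its claim is $\sigma^\star$. It is \emph{final} if its type is center and its claim has $j=0$ and $y=0$. Each of these two incompatible conditions prescribes the values of certain bits.

\begin{lemma}\label{lem:walk}
Let $x\notin A$. A walk that visits a final, an initial and a final string, in this order, crosses some forgetting edge and later crosses an edge labelled by one of its forbidden words.
\end{lemma}

In the matching model, an edge can be crossed only while a random word, which the controller does not influence, equals its label. By Lemma~\ref{lem:walk}, cheating then requires predicting a future value of this word that is far from its present value.

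\subsection{Clauses}

The environment shows symbols $W_0,W_1,\dots,W_m\in\{0,1,\bot\}$. We call $W_0$ the \emph{demand} and $W=(W_1,\dots,W_m)$ the \emph{key}.

The Boolean variables are two phase bits $b_1b_2$, four string registers $X,X',Y,Y'$, a word register $Z$, and the gates of a polynomial-size circuit of fan-in two. The circuit tests whether $X$ and $Y$ are joined by an edge labelled $Z$. The \emph{position} of an assignment is $X$ if $b_1=0$, and $Y$ if $b_1=1$. The \emph{hard clauses} express the following conditions.
\begin{center}
\begin{tabular}{cl}
\toprule
Phase $b_1b_2$ & Conditions\\
\midrule
$00$ & $X=X'$\\
$01$ & $X=X'$, $Y=Y'$, the gates are correct and accept, and $W=Z$\\
$11$ & $Y=Y'$\\
$10$ & $X=X'=Y=Y'$\\
\bottomrule
\end{tabular}
\end{center}
The \emph{soft clauses} express
\[
[W_0=1]\ \vee\ (b_1=0\text{ and $X$ is initial}),\qquad
[W_0=0]\ \vee\ (b_1=0\text{ and $X$ is final}).
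\]
So demand $0$ asks for an initial string, and demand $1$ for a final one.

We write these conditions bit by bit and gate by gate, and drop tautologies. The condition $W=Z$ is written as the implications $Z_i=b\Rightarrow[W_i=b]$. Each clause is then a disjunction of at most five terms. Each term is a literal of a variable or an unnegated atom $[W_i=b]$. A partial assignment \emph{satisfies} a clause if the clause contains a true atom or an assigned literal that is true.

\begin{lemma}\label{lem:flip}
Fix the key $W$.
\begin{enumerate}
\item[(a)] If a partial assignment satisfies all hard clauses, then the set of positions of its completions is a single string, or the two ends of an edge labelled $W$.
\item[(b)] Let $\{u,u'\}$ be an edge labelled $W$. From any assignment with phase $00$ and $X=X'=u$, single flips lead to one with phase $00$ and $X=X'=u'$. Each variable flips at most twice, and the hard clauses stay satisfied.
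\end{enumerate}
\end{lemma}

\section{The hard matching model}\label{sec:model}

\paragraph{Memory and environment}
A \emph{pair} consists of two compatible classes with the same arrival rate. At most one of its queues is nonempty, so it is described by its \emph{level} in $\{-L,\dots,L\}$, the difference of the two lengths.

Each symbol $W_i$ has one pair, whose classes are named $0$ and $1$. The symbol equals the name of the nonempty class, or $\bot$ if both are empty.

Each Boolean variable has $32$ \emph{memory pairs}, each with one class for each of the two literals. A literal \emph{holds} if at least $17$ of its $32$ classes are nonempty. Opposite literals cannot both hold, so the literals that hold form a partial assignment. A clause is \emph{violated} if this partial assignment does not satisfy it.

\paragraph{Probes and prize}
A \emph{test set} of a clause consists of $16$ of the $32$ classes of each of its literals, together with the class of its atom if it has one. A clause is violated exactly when, in one of its test sets, all queues are empty.

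Each test set of each clause gets a \emph{probe} class, compatible with that set and with a single \emph{prize} class. A probe raises an \emph{alarm} if its test set is empty when it arrives. A greedy policy must then waste a prize item on it, if there is one. The only large payoff comes from matching a prize item with a \emph{buyer}.

\paragraph{Control}
Each memory class has its own \emph{drain} class. Drains and buyers are also compatible with a \emph{reservoir} class, which is almost always full. On the arrival of a drain, $\pi_2$ removes a memory item if it can, whereas $\pi_1$ normally takes a reservoir item.

\paragraph{Parameters}
The number $I$ of classes is now fixed, and is polynomial in $n$. For a given $\delta\ge2^{-n}$, put
\[
H=\max\{n,N,kD+1,I,\lceil1/\delta\rceil\},\qquad L=H^5,\qquad \varepsilon=L^{-50}.
\]
Table~\ref{tab} gives all rates and edges. Since $\log H=O(m/n)$,
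\begin{equation}\label{eq:small}
H^{O(1)}\,2^{-m/4}=o(1).
\end{equation}

\begin{table}[ht]
\centering
\caption{Classes of the hard model. There are no other edges.}\label{tab}
\begin{tabular}{lll}
\toprule
Class & Arrival rate & Compatible with (payoff)\\
\midrule
memory & $1$ & the other class of its pair ($0$)\\
key & $L^{-5}$ & the other class of its pair ($0$)\\
demand & $L^{-10}$ & the other class of its pair ($0$)\\
drain & $1$ & its memory class ($1$)\\
reservoir & $L^{40}$ & all drains ($0$), buyer ($0$)\\
probe of a hard clause & $\varepsilon L^{14}$ & its test set ($1$)\\
probe of a soft clause & $\varepsilon$ & its test set ($1$)\\
prize & $\eta=\varepsilon H^{-2}$ & all probes ($0$)\\
buyer & $\beta=\varepsilon H^{-4}$ & prize ($L^{52}$)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Cost of violations}
Define
\[
C(t)=L^{14}\,\mathbf 1\{\text{a hard clause is violated at }t\}+\mathbf 1\{\text{a soft clause is violated at }t\}.
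\]
Alarms occur at a rate between $\varepsilon C(t)$ and $\varepsilon HC(t)$. The next two lemmas, proved in \ref{app:prob}, separate the two cases by a factor of order $L$ in the time average of $C$.

\begin{lemma}[Violations are unavoidable]\label{lem:sound}
Start from any state in which no probe waits, and suppress all probe arrivals. If $x\notin A$, every greedy policy satisfies
\[
\E\int_0^{4L^{13}}C(t)\,dt\ \ge\ L^{13}/28 .
\]
Mixtures of $\pi_1,\pi_2,\pi_4$ with constant weights satisfy this bound for every $x$.
\end{lemma}

To \emph{steer} towards a target assignment means to use $\pi_1$ when the arriving item is the drain of a literal that is true in the target, and $\pi_2$ for all other arrivals. The \emph{ideal dynamics} are those of the pairs when there are no probes and the reservoir is always full.

\begin{lemma}[Violations can be made rare]\label{lem:complete}
Let $x\in A$. There is a time-varying target, computed from the clock, the initial levels and the past key and demand arrivals, with the following property. From any initial levels, steering towards it in the ideal dynamics gives
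\[
\E\int_0^{L^{18}}C(t)\,dt=O(L^{17}).
\]
\end{lemma}

\section{Conclusion and Future Research}

Restricting a controller to two standard greedy rules turns a linear program into a problem with no efficient approximation. Guarantees of efficient orchestration must therefore use more than the number or the simplicity of the experts. Constant weights are one sufficient restriction. In our instances, allowing the controller to refuse a match also removes the difficulty.

The result is a worst-case statement. Its graphs are not bipartite, its capacity grows with the input, and its constants are very large. It says nothing against orchestration on a particular small network. We leave open the complexity of orchestrating $\pi_1$ and $\pi_2$ on bipartite graphs, and with a fixed capacity.

\newpage
\begin{center}{\Large\bf Supplementary material}\end{center}
\begin{itemize}
\item \ref{app:main} proves Theorems~\ref{th:main} and~\ref{th:mix} and Corollary~\ref{cor}, using the lemmas.
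\item \ref{app:comb} proves Lemmas~\ref{lem:poly}--\ref{lem:flip}.
\item \ref{app:prob} proves Lemmas~\ref{lem:sound} and~\ref{lem:complete}.
\end{itemize}

\appendix

\section{Proofs of Theorems \ref{th:main} and \ref{th:mix}}\label{app:main}

\paragraph{Preparation}
We often use the compensator formula: the expected number of class-$i$ arrivals that find the system in a given set equals $\lambda_i$ times the expected time spent in that set.

In the hard model, $\beta L^{52}=H^6$. Every match of payoff $1$ involves a drain or a probe, and these have total rate at most $H$. As $\beta\le\eta$,
\begin{equation}\label{eq:lp}
H^6\le\LP\le H^6+H .
\end{equation}
The probes alone have total rate at most $\varepsilon HL^{14}\le L^{-35}$.

Let $U$ be the number of free places in the reservoir plus the number of waiting drains and buyers. It starts at $L$. Under any greedy policy it increases only when a drain or buyer arrives, and then by at most one. It decreases by one whenever a reservoir item arrives and the reservoir is not full. Hence
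\begin{equation}\label{eq:res}
\E\bigl[\text{time in $[0,T]$ when the reservoir is not full}\bigr]\le(L+HT)L^{-40}.
\end{equation}

\subsection{Proof of Theorem \ref{th:main}}

\emph{Step 1: if $x\notin A$, every greedy policy has $\E R(T)=O(H^4T)$ for $T\ge L^{52}$.}

Cut time into windows of length $T_0=4L^{13}$. Condition on the past at the start of a window, and suppose that a prize item is waiting. Then no probe is waiting. Until the first probe of the window arrives, the system evolves as in Lemma~\ref{lem:sound}. Probe arrivals are independent of all other arrivals. So the probability that a probe arrives in the window, and the first one raises an alarm, is at least
\[
e^{-L^{-35}T_0}\,\varepsilon\,\E\int_0^{T_0}C(t)\,dt\ \ge\ \varepsilon T_0/120,
\]
where the expectation refers to the system without probes. On this event a prize item is matched during the window. Indeed, either the prize queue has already been emptied, or the probe has to take a prize item.

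The windows meeting $[0,T]$ lie in $[0,2T]$ and contain at most $2\eta T$ prize arrivals in expectation. So the expected number of these windows that start with a waiting prize item is at most $240\eta T/(\varepsilon T_0)$. In any other window, the prize queue can be nonempty only if a prize item arrives. The expected time in $[0,T]$ with a nonempty prize queue is therefore at most
\[
240\,\eta T/\varepsilon+2\eta TT_0=O(T/H^2).
\]
A buyer can obtain a prize item only if, when it arrives, the prize queue is nonempty or the reservoir is empty. With \eqref{eq:res}, this gives
\[
\E R(T)\le H^6\cdot O(T/H^2)+HT=O(H^4T).
\]
By the last sentence of Lemma~\ref{lem:sound}, the same bound holds for constant weights and every $x$.

\medskip
\emph{Step 2: if $x\in A$, some rule for choosing between $\pi_1$ and $\pi_2$ has $\E R(T)\ge(1-O(H^{-2}))H^6T$ for $T\ge L^{52}$.}

Cut time into epochs of length $L^{18}$. In each epoch, steer towards the target of Lemma~\ref{lem:complete}, restarted from the current levels. Call a drain item \emph{irregular} if the reservoir is not full when it arrives. Call an epoch \emph{disturbed} if it contains a match of a probe, or the arrival or match of an irregular drain.

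In an undisturbed epoch, the pairs agree with the ideal dynamics driven by the same arrivals. Each probe disturbs at most one epoch, and each irregular drain at most two. By \eqref{eq:res}, the expected number of disturbed epochs meeting $[0,T]$ is $O(L^{-35}T)$. Each contributes at most $2L^{32}$ to the integral of $C$. Hence
\[
\E\int_0^TC(t)\,dt=O(T/L)+O(T/L^3),
\]
and the expected number of alarms is $O(\varepsilon HT/L)=O(\varepsilon T/H^4)$.

Probes are handled by $\pi_2$, which prefers the test set to the prize. So a probe that is matched with a prize item, on arrival or later, has raised an alarm. A prize item that arrives to an empty prize queue is never discarded. By time $T$ it has been matched with such a probe or with a buyer, or it is still waiting. Thus
\[
\eta\,\E\bigl[\text{time in $[0,T]$ with an empty prize queue}\bigr]\le O(\varepsilon T/H^4)+\beta T+L .
\]
Since $L/\eta=L^{52}/H^3$, this expected time is $O(T/H^2)$. Buyers are also handled by $\pi_2$, so they take a prize item whenever there is one. Step~2 follows.

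\medskip
\emph{Step 3: values.}

Let $0<\alpha\le L^{-53}$. As $R$ is nonnegative and nondecreasing, Steps~1 and~2 hold for all $T\ge0$ if $T$ is replaced on the right by $T+L^{52}$ and $T-L^{52}$, respectively. By \eqref{eq:value} and \eqref{eq:lp}, the policies of Step~1 have value $O(H^{-2})\LP$, and the rule of Step~2 has value $(1-O(H^{-2}))\LP$. These error terms are at most $\delta$ for large $n$, since $H\ge\max\{n,1/\delta\}$.

The rule of Step~2 uses the history. But the choice between $\pi_1$ and $\pi_2$ is a finite discounted Markov decision problem, so a deterministic stationary orchestration does at least as well \citep{Put94}. There are finitely many of these, so one of them meets the bound along a sequence $\alpha\to0$. Both bounds therefore hold for $\alpha=0$ too.

\medskip
\emph{Step 4: complexity.}

Output the model with $\alpha=L^{-53}$, or with $\alpha=0$. All its integers are at most $H^{O(1)}$, and $L\ge I/\delta$.

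For (i), let $A$ be $\EXP$-complete, and choose $c$ so that $I^c\le n$ for large $n$. Then $\delta\ge2^{-n}$, and $\log H$ is polynomial in $n$. For (ii), let $A$ be the language of true quantified Boolean formulas. Then $H$ itself is polynomial in $n$. In both cases the reduction takes polynomial time.

For membership, the decision problem with two experts has at most $I(L+1)^I$ states, so linear programming solves it in exponential time. With unary input, truncation after polynomially many arrivals changes its value by less than $\LP/8$. The truncated value can be computed by depth-first recursion in polynomial space. \qed

\subsection{Proof of Corollary \ref{cor}}

Every orchestration of $\Pi$ is greedy. So $v^\star_\alpha(\Pi)\ge(1-\delta)\LP$ on \textsc{Yes} instances, and $v^\star_\alpha(\Pi)\le\delta\LP$ on \textsc{No} instances. Part~(a) follows from Theorem~\ref{th:main}(i), with a smaller $c$, and the time hierarchy theorem.

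For (b) and (c), apply Theorem~\ref{th:main}(ii) with $\delta=I^{-c-1}$ and $I$ large. On a \textsc{Yes} instance, an actor as in the statement has value at least $2\delta\LP$. On a \textsc{No} instance, every actor has value at most $\delta\LP$. As the input is unary, simulation estimates the value of a given actor within $\delta\LP/3$, with probability at least $0.99$, in polynomial time. Computing the actor and testing it gives a $\mathsf{BPP}$ algorithm. Receiving it as a witness and testing it gives an $\mathsf{MA}$ protocol. \qed

\subsection{Proof of Theorem \ref{th:mix}}

Realize $\pi_4$ by drawing a uniform priority order at each arrival. Given the arriving class $i$, the expert and this order, the update is a map on $\{0,\dots,L\}^I$.

Compare the vectors $\varrho$ and $\varrho+e_j$. Adding an item to queue $j$ either leaves the selected partner unchanged, possibly none, or changes it to $j$. In the first case the images are at $\ell_1$ distance at most one. In the second case, $\varrho+e_j$ is mapped to $\varrho$, and $\varrho$ moves by at most one. So each update is non-expansive in $\ell_1$.

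Let the two copies be at $\varrho\ne\varrho'$, at distance $d\le IL$. Pick a class $j$ where they differ, say with $\varrho_j>\varrho'_j$. Give the copies independent arrivals of class $j$, and common updates for all other classes. Choose $j$ afresh after each event.

A class-$j$ arrival in the second copy decreases $d$ by one. Indeed, it either joins queue $j$, or removes an item from a compatible queue, and that queue is empty in the first copy. A class-$j$ arrival in the first copy increases $d$ by at most one. The function $\psi(d)=d(2IL+1-d)$ is nondecreasing on $\{0,\dots,IL+1\}$ and has second difference $-2$. So $\psi(d)$ has drift at most $-2\lambda_{\min}$ until the copies meet. The expected meeting time is at most $\psi(IL)/(2\lambda_{\min})\le(IL)^2/\lambda_{\min}$.

The value $v_\alpha$ is the expected reward rate at an independent exponential time of rate $\alpha$, or in stationarity if $\alpha=0$. This rate lies in $[0,\Lambda g_{\max}]$. By the coupling bound, capping that time at $t^\star=O\bigl((IL)^2\log(2/\xi)/\lambda_{\min}\bigr)$ changes the value by at most $\xi\Lambda g_{\max}/8$. Changing the weights by $\zeta$ in $\ell_1$ changes the law of the path up to $t^\star$ by at most $\zeta\Lambda t^\star$ in total variation. It therefore suffices to estimate the capped value by simulation on a grid of mesh $\Theta(\xi/(1+\Lambda t^\star))$ in the two-dimensional simplex of weights. \qed

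\section{Proofs of Lemmas \ref{lem:poly}, \ref{lem:walk} and \ref{lem:flip}}\label{app:comb}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
The linearization $f\mapsto(1+z_i)f|_{z_i=0}+z_if|_{z_i=1}$ is a step of the form \eqref{eq:rec}. It replaces each positive power of $z_i$ by $z_i$. So $\ell$ such steps make a polynomial multilinear, without raising its degree or changing its values on $\{0,1\}^\ell$.

Let a one-tape machine decide $A$ in time $2^{n^{O(1)}}$. Write its configuration on a circular tape of $2^\ell$ bits, with $\ell$ large enough. Each cell, including the machine state if the head is there, takes a block of $b$ bits, where $b$ is a constant power of two. Blank cells without the head are zero blocks. We may assume that the configuration is constant after halting, and that bit $0$ then gives the answer. View the configuration at time $s$ as a function $c_s:\{0,1\}^\ell\to\{0,1\}$.

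The function $c_0$ has $O(n)$ nonzero values, so its multilinear extension can be evaluated in polynomial time. Take this extension as $f_1$. The bit $c_{s+1}(i)$ is a fixed Boolean function of $i\bmod b$ and of the bits $c_s(i+h)$ with $|h|\le2b$. On binary digits, the maps $i\mapsto i+1$ and $i\mapsto i-1$ are given by
\[
z_j\mapsto z_j+\prod_{h<j}z_h\qquad\text{and}\qquad z_j\mapsto z_j+\prod_{h<j}(1+z_h).
\]
So each shift by at most $2b$ is a polynomial map of degree at most $\ell^{2b}$. One step \eqref{eq:rec}, with $k=4b+1$, thus turns the multilinear extension of $c_s$ into a polynomial of degree $\ell^{O(1)}$ that agrees with $c_{s+1}$ on $\{0,1\}^\ell$. Linearize it, and repeat up to the time bound.

For a quantified formula in prenex form, let $f_1$ be the arithmetization of its quantifier-free part. Alternate full linearization with elimination of the innermost remaining quantifier. If it binds $z_i$, put $u=f|_{z_i=0}$ and $u'=f|_{z_i=1}$, and replace $f$ by $uu'$ for $\forall$ and by $u+u'+uu'$ for $\exists$. This takes polynomially many steps and ends with the truth value.
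\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Suppose that after each forgetting edge the walk avoids all its forbidden words. The walk is not constant, so its strings are genuine vertices.

The challenge edges form disjoint stars, one for each center. If the walk enters a leaf by a forgetting edge, it cannot go on to the center of that star, because the label of that challenge edge is forbidden. The initial center and the first final center lie in different stars. So the walk crosses a forgetting edge between the two visits, and the last such edge leads directly to the initial center.

Give the leaf $(\sigma,p,r,r')$ the claim $\nxt(\sigma,p,r')$. Then both ends of a forgetting edge have the same claim. Suppose the walk crosses a forgetting edge whose claim is false. If it arrives at a leaf, it stays there until the next forgetting edge. If it arrives at a center, it can only visit leaves of that star with false claims, since the labels leading to the other leaves are forbidden. In both cases the next forgetting edge has a false claim too.

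As $\sigma^\star$ is false, induction shows that all claims after the initial center are false. But a final center has a true claim, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flip}]
(a) All completions satisfy the hard clauses. Suppose one of them has phase $01$. Then every bit of $X$ and $Y$ is assigned, since flipping it would break $X=X'$ or $Y=Y'$. All positions lie in $\{X,Y\}$, which is an edge labelled $W$.

Otherwise, consider two completions that differ in one bit. This is not a bit of $X$ if $b_1=0$, and not a bit of $Y$ if $b_1=1$. If it is $b_1$, the two phases are $00$ and $10$, so $X=Y$. In every case the position is unchanged. Single flips connect all completions, so they all have the same position.

(b) In phase $00$, write $u'$ into $Y$ and $Y'$, write $W$ into $Z$, and set the gates. Pass to phase $01$ and then to $11$. Write $u'$ into $X$ and $X'$. Pass to phase $10$ and then to $00$.
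\end{proof}

\section{Proofs of Lemmas \ref{lem:sound} and \ref{lem:complete}}\label{app:prob}

\paragraph{Preparation}
Without probes, a greedy policy has no choice to make at a key or demand arrival. The levels of these pairs are therefore independent symmetric walks on $\{-L,\dots,L\}$, with uniform stationary law. We use three facts.

\begin{itemize}
\item[(F1)] If such a walk starts away from zero, then at any given time it has the opposite sign with probability at most $1/2$. This follows by reflection at its first visit to zero.

\item[(F2)] If its classes have rate $\nu$, then from time $L^3/\nu$ on, its law is within $e^{-\Omega(L)}$ of uniform, from any start. Indeed, two independent copies have met by the time the lower one reaches $L$, which takes expected time $O(L^2/\nu)$.

\item[(F3)] In the ideal dynamics, suppose the target of a variable has been constant for time at least $L^3$. Then in each of its memory pairs, the class of the target literal is empty with probability at most $3/L$.
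\end{itemize}

To see (F3), count the level as positive on the side of the target. It rises at rate $2$ from negative states and at rate $1$ from $0,\dots,L-1$. It falls at rate $1$ from $-L+1,\dots,L-1$. It falls at rate $2$ from $L$, where $\pi_1$ breaks the tie with the reservoir by payoff. The stationary law is constant on $\{0,\dots,L-1\}$ and halves with each step below zero. So nonpositive levels have mass at most $2/L$. The coupling used for (F2) applies again.

\subsection{Proof of Lemma \ref{lem:sound}}

Let $x\notin A$ and fix $u\in[L^{13},2L^{13}]$. Call $u$, $u+L^{13}$ and $u+2L^{13}$ the \emph{check times}. Take a \emph{sample} of the state at the check times, and just before each memory arrival in $[0,4L^{13}]$. The expected number of samples is at most $4HL^{13}+3$. Let $S_i$ be the set of positions of the completions of the partial assignment at sample $i$.

\emph{Consecutive samples.} If a literal holds at one sample, at least $17$ classes of the opposite literal are empty. At most one memory item arrives before the next sample, so the opposite literal does not hold there. The two partial assignments thus have a common completion, and
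\begin{equation}\label{eq:meet}
S_i\cap S_{i+1}\neq\emptyset .
\end{equation}

\emph{Forbidden words do not appear.} Suppose that sample $i$ violates no hard clause and that $S_i$ is a forgetting edge. By Lemma~\ref{lem:flip}(a), its label is the current key. Its forbidden words are determined by the current state, and each is far from the current key.

Fix one of them, $r$, and let $\Delta$ be the set of bits where it differs from the current key. For the key to become $r$, some key pair $j$ must receive an arrival at a moment when all pairs in $\Delta\setminus\{j\}$ have the opposite of their current sign. Apply the strong Markov property at the sample, (F1), and the compensator formula. The conditional probability that this happens before time $4L^{13}$ is at most
\[
2mL^{-5}\cdot4L^{13}\cdot2^{1-m/4}.
\]
Sum over the at most $H$ forbidden words and over the samples. By \eqref{eq:small}, with probability $1-o(1)$ no such sample is followed by one of its forbidden words within the window.

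\emph{A violation must occur.} By (F2), the demand equals $1,0,1$ at the check times with probability at least $1/27$. So with probability at least $1/28$ this happens and no forbidden word appears. On this event, suppose that no sample violates a hard clause and no check time violates a soft clause.

By Lemma~\ref{lem:flip}(a), each $S_i$ is a single string or an edge labelled by the key at that sample. Using \eqref{eq:meet}, choose $w_i\in S_i\cap S_{i+1}$, and any $w_i\in S_i$ for the last sample. Then $w_{i-1}=w_i$, or they are the ends of the edge $S_i$. So the $w_i$ form a walk. By the soft clauses, it is at a final, an initial and a final string at the three check times. By Lemma~\ref{lem:walk}, a forbidden word appears, which is a contradiction.

Memory arrivals have total rate at most $H$. Let $\tau_{\rm hard}$ and $\tau_{\rm soft}$ be the expected times in $[0,4L^{13}]$ during which a hard or a soft clause, respectively, is violated. We have shown that
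\[
\frac1{28}\le H\tau_{\rm hard}+\sum_{j=0}^2\Prob\bigl(\text{a clause is violated at }u+jL^{13}\bigr).
\]
Integrating over $u\in[L^{13},2L^{13}]$ gives
\[
L^{13}/28\le(HL^{13}+1)\tau_{\rm hard}+\tau_{\rm soft}\le L^{14}\tau_{\rm hard}+\tau_{\rm soft},
\]
which is the required bound.

Under constant weights and without probes, the memory pairs evolve independently of the demand pair. A partial assignment cannot make $X$ both initial and final. By (F2), at each time $t\ge L^{13}$ a soft clause is therefore violated with probability at least $1/3$, whatever $x$ is. \qed

\subsection{Proof of Lemma \ref{lem:complete}}

\emph{The target.} It starts in phase $00$, with $X=X'$ equal to the center $(\sigma^\star,p,0)$, where $p$ is honest. The positive multiples of $L^8$ are \emph{attempts}. An attempt is \emph{favourable} if all key levels have absolute value at least $16$, and the key is far from the last word stored in the current vertex.

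At a favourable attempt, start a \emph{move} if the demand is not $\bot$ and the current vertex is not of the kind it asks for. From a center, take the challenge edge labelled by the key. From a leaf, take the forgetting edge labelled by the key that leads to an honest message. By (P2), all claims stay true. From any vertex reached in this way, $2(N+1)$ further moves pass through both an initial and a final center.

A move performs the flips of Lemma~\ref{lem:flip}(b) on the target, and waits for time $L^3$ after each flip. It lasts at most $2HL^3\le L^4$.

\emph{Hard clauses.} Fix $t\ge L^3$. Call a variable \emph{settled} if its target has been constant for time at least $L^3$. During a move, only the variable flipped last is unsettled. Between moves, all variables are settled.

Given the key and demand arrivals, the target is deterministic and the memory pairs are independent. By (F3), the target literal of a settled variable fails to hold with probability at most $\binom{32}{16}(3/L)^{16}$. During a move, the key can differ from the label of the move only if some key pair has had $16$ arrivals within time $L^4$ of the last attempt. This has probability at most $m(2/L)^{16}$.

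So with probability $1-O(L^{-15})$, all settled target literals hold and the key equals the label of the current move, if there is one. On this event no hard clause is violated. Between moves this is clear, since the phase is $00$ and $X=X'$. During a move, each hard clause is satisfied by the target both before and after the last flip. It is not a tautology, so it has a true term that does not involve the flipped variable.

\emph{Soft clauses.} Fix $t\ge L^{13}$. By (F2), and since the demand classes have rate $L^{-10}$, with probability $1-O(1/L)$ the demand is constant and different from $\bot$ on $[t-2L^9,t]$.

The vertex held at an attempt is determined at the previous one. Given the past up to that time, (F2) shows that the key levels at the attempt are within $me^{-\Omega(L)}$ of independent uniform variables. Uniform levels all have absolute value at least $16$ with probability $1-O(m/L)$. Their signs then form a uniform word, which is far from a given word with probability at least $1-e^{-m/8}$. Hence each attempt is favourable with conditional probability at least $1/2$.

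There are at least $L$ attempts in $[t-2L^9,t-L^4]$. With probability $1-e^{-\Omega(L)}$, at least $2(N+1)$ of them are favourable. On these events the target reaches the demanded kind of center, stays there, and is settled at time $t$. So a soft clause is violated at time $t$ with probability $O(1/L)$.

Adding the two contributions,
\[
\E\int_0^{L^{18}}C(t)\,dt\le L^{14}\bigl(L^3+L^{18}\,O(L^{-15})\bigr)+L^{13}+L^{18}\,O(1/L)=O(L^{17}).
\]
This proves the lemma. \qed

\end{document}
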